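\documentclass{article}
\usepackage[a4paper, centering, margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic,charter}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{ValidityTest}{Validity Test}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\capa}{\operatorname{cap}}
\newcommand{\ms}{\operatorname{ms}^{*}}

\begin{document}

\title{Dedicated Job Priorities upon Uniform Multiprocessor Platforms:\\
Speedup Factors With and Without Known Releases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a real-time application changes mode, the jobs left over by the old mode must meet their deadlines and should free the processors quickly. N\'elis, Meumeu Yomsi, Andersson and Goossens asked for a priority assignment dedicated to this purpose. We provide one that matches the best preemptive schedule with the smallest possible constant speedup.

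This follows from a general theorem. Take any finite set of independent jobs, with known release times, deadlines and worst-case execution times, that is feasible upon a uniform multiprocessor. We compute in polynomial time fixed job priorities that meet every deadline at twice the speed. If each job may use $q$ priorities, one for each of $q$ equal segments, then speed $1+1/q$ suffices. For every $q$, no smaller factor works for all numbers of processors. Such priorities exist upon every platform of submodular capacity, including identical processors with affinity masks.

Knowledge of the releases is essential. For constrained-deadline sporadic tasks upon $m\ge5$ uniform processors, with higher priorities always placed on faster processors, the best speedup factor of a deterministic online Fixed-Job-Priority scheduler is exactly $\sqrt{m-1}$, and EDF attains it.

Finally, we give a synchronous transition protocol for modes that are schedulable by EDF or by fixed task priorities at a fraction $\alpha<1$ of the speed. Its worst-case latency is within a factor $2/(1-\alpha)$ of optimal, whereas keeping the old priorities can lose a factor $\Omega(\log m)$.
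\end{abstract}

\section{Introduction}

Many hard real-time applications have several operating modes, each with its own set of recurrent tasks. A request to change mode usually finds some jobs of the old mode unfinished. These \emph{rem-jobs} keep their deadlines, and the tasks of the new mode wait for the processors that they occupy. The time needed to finish them, their \emph{makespan}, therefore determines how fast the application can react.

N\'elis, Meumeu Yomsi, Andersson and Goossens~\cite{NMAG} studied such transitions upon \emph{uniform} multiprocessors, whose processors have different speeds. Their schedulers fix the priority of each job and always run the $k$th highest priority active job upon the $k$th fastest processor. Their protocols leave the old priorities in force during the transition. In their conclusion they propose to give the rem-jobs a dedicated priority assignment instead, and they leave open the problem of choosing one that meets all deadlines and minimizes the makespan.

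Behind this problem lies a basic question: \emph{how much is lost by describing a schedule through priorities?} The usual measure is the \emph{speedup factor}, the factor by which all processors must be accelerated so that every feasible workload meets its deadlines. Upon identical processors, Earliest-Deadline-First (EDF) has a speedup factor below $2$. Upon uniform processors a priority decides both when a job runs and how fast it runs, and these two roles conflict. An urgent small job may take the fastest processor from a large job that cannot finish anywhere else.

\subsection{Related work}

Uniprocessor transition protocols are surveyed in~\cite{RC}. The multiprocessor protocols SM-MSO and AM-MSO are analyzed in~\cite{NGA,NMAG}. Later analyses treat transitions that delay no task~\cite{LS,BSL}, and response times under fixed task priorities upon uniform platforms~\cite{SKC}. The results closest to this paper are the following.

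\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item \emph{Unrestricted preemptive schedules} upon uniform platforms can be optimized in polynomial time~\cite{GS,LL,FG}. The capacity of the platform is then a submodular function of the set of jobs~\cite{FG}. These schedules are in general not priority-driven.

\item \emph{EDF} has speedup factor $2-1/m$ upon $m$ identical processors~\cite{PSTW}. Funk, Goossens and Baruah~\cite{FGB} extended the argument to uniform platforms. Their factor depends on the speeds and can grow linearly with $m$. For the makespan of precedence-constrained jobs, Jaffe~\cite{Jaffe} showed that schedules which always use the fastest processors are within $\sqrt m+1/2$ of optimal, and that some of them lose $\sqrt{m-1}$. No online algorithm is optimal for constrained-deadline sporadic tasks, even upon identical processors~\cite{FiGB}.

\item \emph{Priority assignment} is commonly done with Audsley's method~\cite{Audsley}, which fills the lowest priority first. It needs a test that is insensitive to the order of the higher priorities. The exact multiprocessor schedule is sensitive to this order.

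\item \emph{Other restricted schedules} upon identical processors show similar constants. Forbidding preemption costs a factor $2m/(m+1)$ in makespan~\cite{BS}. Megow and Zondervan~\cite{MZ} recently proved that speed $2$ compensates for forbidding migration. For implicit-deadline periodic tasks, Andersson and Tovar~\cite{AT} reach utilization $k/(k+1)$ with $O(k)$ preemptions per job on average.
\end{itemize}

We know of no published speedup factor independent of $m$ for fixed job priorities upon arbitrary uniform platforms.

\subsection{Contribution and paper organization}

Our main result, Theorem~\ref{thm:main}, is that every feasible finite set of jobs with known parameters can be scheduled at speed $1+1/q$ with $q$ priorities per job. For $q=1$ these are ordinary fixed job priorities, and the speed is $2$. The factor is the best one that is independent of $m$. The algorithm repeatedly promotes a late job, but it leaves a copy of the job at the old priority. These copies make the process monotone. They also cost little, since only one extra copy of a job can ever receive any work.

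Section~\ref{sec:model} gives the models. Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:proof} proves the theorem and its tightness. Section~\ref{sec:protocol} applies it to the problem of~\cite{NMAG}, and derives a synchronous protocol with a closed-form validity test for modes that have a speed margin.

Section~\ref{sec:online} shows that no constant speedup is possible when releases are unknown. For constrained-deadline sporadic tasks, every deterministic online scheduler with $q$ equal segments per job needs speed at least $\sqrt{(m-1)/q}$ upon some uniform platform, even if it knows the task set. For $q=1$ and $m\ge5$, EDF meets this bound exactly. Section~\ref{sec:conclusion} lists the problems that remain open.

\section{Models of computation and specifications}
\label{sec:model}

\subsection{Application specifications}

A \emph{job} $j$ is a triple $(a_j,c_j,d_j)$ of a release time, a worst-case execution time (WCET) $c_j>0$ at unit speed, and a deadline $d_j>a_j$. It is \emph{active} from its release until its completion. For a set $B$ of jobs we write $c(B)=\sum_{j\in B}c_j$. Jobs are independent, and preemptions and migrations are free.

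A \emph{constrained-deadline sporadic task} $\langle C,D,T\rangle$, with $D\le T$, releases jobs of WCET $C$ and relative deadline $D$ at least $T$ time units apart. Each \emph{mode} $M^i$ of an application has a set $\tau^i$ of such tasks and a scheduler ${\cal S}^i$.

\subsection{Platform specifications}

A \emph{uniform platform} $\pi=[s_1,\dots,s_m]$ has processors of speeds $s_1\ge\dots\ge s_m>0$. (This indexing is the reverse of the one in~\cite{NMAG}.) A job uses at most one processor at a time. We put $s_k=0$ for $k>m$, and $S(k)=s_1+\dots+s_k$ with $S(0)=0$. Any $k$ jobs together receive work at rate at most $S(k)$. The main theorem needs only the following more general structure.

\begin{Definition}[Submodular platform]
A submodular platform gives, for each time $t$, a non-decreasing submodular function $R_t$ on the sets of jobs, with $R_t(\emptyset)=0$. It changes at finitely many times. In every schedule, the jobs of a set $B$ together receive work at rate at most $R_t(B)$ at time $t$.
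\end{Definition}

A uniform platform is the case $R_t(B)=S(|B|)$, and its speeds may be allowed to vary with time. Identical processors with affinity masks are another case. There $R_t(B)$ is the size of a maximum matching of $B$ to permitted processors.

We write $\sigma\pi$ for the platform $\pi$ with all rates multiplied by $\sigma$. A set of jobs is \emph{feasible} upon $\pi$ if some schedule gives every job $j$ its work $c_j$ within $[a_j,d_j)$.

\subsection{Mode transition specifications}

We follow~\cite{NMAG}. A mode change request (MCR) stops all further releases of the old mode $M^i$. Its active jobs become the rem-jobs, and must be completed by their deadlines. A \emph{synchronous} protocol enables the new mode when the last rem-job completes. The time from the request to this instant is the \emph{latency}.

Each new-mode task must be enabled within its \emph{transition deadline}. Let ${\cal D}^i$ be the smallest transition deadline over all transitions out of $M^i$. A protocol is \emph{valid} if it always meets all job deadlines and all transition deadlines.

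\subsection{Scheduler specifications}

A priority order on the active jobs determines their rates. If $H$ is the set of active jobs of higher priority than $j$, then $j$ runs at rate
\begin{equation}
\label{eq:rule}
R_t(H\cup\{j\})-R_t(H).
\end{equation}
Upon a uniform platform this rate is $s_{|H|+1}$, which is the \emph{strongly work-conserving} rule of~\cite{NMAG}. With affinity masks, it means that a job runs whenever the running jobs of higher priority can be rearranged to make room for it. All global priority-driven schedulers in this paper follow Rule~\eqref{eq:rule}.

\begin{Definition}[$q$-priority assignment]
Let $q\ge1$ be an integer. Cut every job $j$ into $q$ consecutive \emph{segments} of work $c_j/q$. A $q$-priority assignment is a total order on all segments in which the successive segments of each job have decreasing priorities. A job has the priority of its current segment. For $q=1$ this is a \emph{Fixed-Job-Priority} (FJP) assignment.
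\end{Definition}

We write an assignment as a \emph{word} whose letters are jobs, from the highest priority to the lowest. Every job occurs exactly $q$ times, and its $p$th occurrence stands for its $p$th segment. Section~\ref{sec:protocol} also uses the following known result.

\begin{Lemma}[Predictability, see~\cite{HL,CG}]
\label{lem:predict}
Upon a uniform platform and under an FJP assignment, reducing the execution requirements of some jobs, possibly to zero, delays the completion of no job.
\end{Lemma}

\section{The priority assignment algorithm}
\label{sec:algo}

\subsection{Description of the algorithm}

Fix a submodular platform $\pi$, a set $J=\{1,\dots,n\}$ of jobs and an integer $q\ge1$. We first give a meaning to words in which a job may occur more than $q$ times.

\begin{Definition}[State]
A state is a vector $x$ with $a_j\le x_j\le d_j$ for all $j$. We define
\begin{align*}
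A_x(t)&=\{j: a_j\le t<x_j\}, \qquad\qquad \capa(x)=\int R_t(A_x(t))\,dt,\\
f_j^x(t)&=R_t\bigl(A_x(t)\cup\{j\}\bigr)-R_t\bigl(A_x(t)\setminus\{j\}\bigr).
\end{align*}
For $B\subseteq J$, the state $x^B$ has $x^B_j=d_j$ for $j\in B$ and $x^B_j=a_j$ for $j\notin B$.
\end{Definition}

Informally, job $j$ occupies the platform during $[a_j,x_j)$. The capacity taken by all jobs is $\capa(x)$, and $f^x_j(t)$ is the rate that the others leave to $j$.

\begin{Definition}[Service]
To \emph{serve} job $j$ with an amount $\gamma>0$ in state $x$ is to change the coordinate $x_j$ as follows.
\begin{itemize}
\item If $\int_{x_j}^{d_j}f_j^x(t)\,dt\ge\gamma$, the service \emph{succeeds}, and $x_j$ becomes the least $u$ with $\int_{x_j}^{u}f_j^x(t)\,dt=\gamma$.
\item Otherwise the service \emph{fails}, and $x_j$ becomes $d_j$.
\end{itemize}
To \emph{evaluate} a word is to start from $x^\emptyset$ and serve its letters from left to right, each letter $j$ with the amount $c_j/q$.
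\end{Definition}

Raising $x_j$ to $u$ increases $\capa(x)$ by exactly $\int_{x_j}^u f^x_j(t)\,dt$. Hence:
\begin{itemize}
\item[(S1)] a successful occurrence of $j$ increases $\capa$ by $c_j/q$, and a failed one by strictly less;
\item[(S2)] after a failed occurrence of $j$, all later occurrences of $j$ fail and leave the state unchanged.
\end{itemize}

The algorithm keeps an integer \emph{height} $h_j$ for every job. For $\ell\ge1$, \emph{level} $\ell$ is the set $B_\ell=\{j:h_j\ge\ell\}$. The word $w(h)$ lists the non-empty levels from the highest down to level~$1$, each by increasing job index. Thus $j$ occurs $h_j$ times in $w(h)$. Increasing $h_j$ by one, a \emph{promotion}, inserts an occurrence of $j$ before all its other occurrences and deletes nothing.

Figure~\ref{fig:algo} gives the pseudo-code. The use of heights, and of a gap between them as a certificate, is borrowed from push-relabel algorithms~\cite{GT}.

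\begin{figure}[h]
\begin{center}
\begin{minipage}{13.5cm}
\begin{algorithmic}[1]
\STATE $h_j\leftarrow q$ for every job $j$
\WHILE{one of the first $q$ occurrences of some job $j$ fails in $w(h)$}
  \STATE $h_j\leftarrow h_j+1$
  \IF{$B_\ell=B_{\ell+q}\neq\emptyset$ for some $\ell\ge1$}
    \RETURN the set $B_\ell$
  \ENDIF
\ENDWHILE
\RETURN the word obtained from $w(h)$ by keeping the first $q$ occurrences of each job
\end{algorithmic}
\end{minipage}
\end{center}
\caption{The priority assignment algorithm.}
\label{fig:algo}
\end{figure}

\begin{Example}
Let $q=1$ and $\pi=[3,1]$. Let job $1$ be $(0,3,3)$ and job $2$ be $(0,11,4)$. The first word is $1\,2$, the EDF order. Job $1$ succeeds with $x_1=1$. Job $2$ can receive only $1+9=10$ units, so it fails and is promoted. The next word is $2\,1\,2$. Its first letter succeeds with $x_2=11/3$ and its second with $x_1=3$. The algorithm returns the assignment $2\,1$.
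\end{Example}

\subsection{Guarantee of the algorithm}

\begin{Theorem}
\label{thm:main}
Let $\pi$ be a submodular platform, $J$ a set of $n$ jobs and $q\ge1$ an integer. After at most $qn^2$ promotions, the algorithm returns one of the following:
\begin{enumerate}
\item a $q$-priority assignment that meets all deadlines upon $\pi$, also when jobs execute for less than their WCET;
\item a subset of $J$ that is infeasible upon $\frac{q}{q+1}\,\pi$.
\end{enumerate}
Consequently, every finite set of jobs that is feasible upon a submodular platform has a $q$-priority assignment that meets all deadlines at speed $1+1/q$. Upon a uniform platform with rational data, the algorithm runs in time polynomial in $q$ and the input size.
\end{Theorem}

\section{Analysis of the algorithm}
\label{sec:proof}

\subsection{The three required key results}

We prove that inserting letters never repairs a failure, that a word without failures describes a correct schedule, and that a set returned at line~5 is overloaded.

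\subsection{Proof of the first key result}

\begin{Lemma}[Monotonicity]
\label{lem:mono}
\leavevmode
\begin{enumerate}
\item[(i)] Let $x\le x'$ coordinatewise and $\gamma\le\gamma'$. Serve $j$ with $\gamma$ in $x$, and with $\gamma'$ in $x'$. The resulting states are ordered in the same way, and if the first service fails then so does the second.
\item[(ii)] Let the word $w'$ be obtained from $w$ by inserting letters. Every occurrence that fails in $w$ also fails in $w'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We have $A_x(t)\subseteq A_{x'}(t)$, so submodularity gives $f_j^x\ge f_j^{x'}\ge0$. For every $u\ge x'_j$ it follows that
\[
\int_{x_j}^u f_j^x(t)\,dt\ \ge\ \int_{x'_j}^u f_j^{x'}(t)\,dt .
\]
If the second service succeeds and ends at $u$, the first one therefore succeeds and ends no later than $u$. If the second service fails, it sets its coordinate to $d_j$, the largest possible value. The other coordinates do not change.

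(ii) Evaluate both words side by side. The state for $w$ is always at most the state for $w'$: a common letter preserves this by (i), and an inserted letter can only increase the state for $w'$. The claim now follows from (i).
\end{proof}

\subsection{Proof of the second key result}

\begin{Lemma}
\label{lem:sound}
If the algorithm returns a word, then this $q$-priority assignment meets all deadlines upon $\pi$, also when jobs execute for less than their WCET.
\end{Lemma}

\begin{proof}
The retained occurrences succeed in $w(h)$. By Lemma~\ref{lem:mono}(ii), they all succeed in the returned word $w$.

Suppose first that all jobs execute for their WCET. We claim that, after any prefix of $w$ has been evaluated, $x_j$ is the completion time of the last segment of $j$ in this prefix, or $a_j$ if there is none. This is true of the empty prefix. Assume it for some prefix, and let $j$ be the next letter. The corresponding segment becomes ready at time $x_j$. At a time $t\ge x_j$, another job $i$ is active with a higher priority exactly when its current segment belongs to the prefix, that is, when $a_i\le t<x_i$. By Rule~\eqref{eq:rule}, the segment of $j$ runs at rate $f^x_j(t)$ until it completes. Its completion time is thus the value computed by the successful service. The claim follows, and $x_j\le d_j$ shows that all deadlines are met.

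If jobs execute for less, some segments are shortened and some disappear. By the side-by-side comparison of Lemma~\ref{lem:mono}, all services with these smaller amounts still succeed, and the same induction applies.
\end{proof}

\subsection{Proof of the third key result}

We need the easy direction of the classical feasibility condition (see~\cite{FG}).

\begin{Lemma}
\label{lem:nec}
If $B\subseteq J$ is feasible upon $\lambda\pi$, then $c(B)\le\lambda\capa(x^B)$.
\end{Lemma}

\begin{proof}
At time $t$, only the jobs of $A_{x^B}(t)$ can execute. Their total rate is at most $\lambda R_t(A_{x^B}(t))$. Integrate over $t$.
\end{proof}

\begin{Lemma}
\label{lem:inv}
Throughout the algorithm, for every job, all its occurrences in $w(h)$ after the first $q$ fail.
\end{Lemma}

\begin{proof}
Initially there are no such occurrences. Suppose that the statement holds and that $j$ is promoted. One of its first $q$ occurrences fails before the promotion, so its $q$th occurrence fails by (S2). The promotion inserts one letter, and by Lemma~\ref{lem:mono}(ii) every failed occurrence remains failed. The only occurrence that ceases to be among the first $q$ of its job is the former $q$th occurrence of $j$, and we have just seen that it fails.
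\end{proof}

\begin{Lemma}
\label{lem:gap}
If the algorithm returns a set $B$, then $\capa(x^B)<(1+1/q)\,c(B)$. Hence $B$ is infeasible upon $\frac q{q+1}\,\pi$.
\end{Lemma}

\begin{proof}
Let $B=B_\ell=B_{\ell+q}$. Consider the prefix of $w(h)$ formed by the levels $\ell$ and above. It contains only jobs of $B$, and it contains each of them at least $q+1$ times. By Lemma~\ref{lem:inv}, every job of $B$ has a failed occurrence in this prefix. The state at the end of the prefix is therefore $x^B$.

Now add up the increases of $\capa$ along the prefix, starting from $\capa(x^\emptyset)=0$. For a job $j\in B$, the first $q$ occurrences contribute at most $c_j$ in total by (S1). The next occurrence fails and contributes less than $c_j/q$. All further occurrences contribute nothing by (S2). Summing over $B$ gives the inequality, and Lemma~\ref{lem:nec} gives the infeasibility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
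By Lemmas~\ref{lem:sound} and~\ref{lem:gap}, only the running time remains to be bounded. Whenever line~2 is reached, the condition of line~4 is false. So $|B_{\ell+q}|<|B_\ell|$ for every non-empty level $B_\ell$. Since $|B_1|=n$, level $1+qn$ is empty, and all heights are at most $qn$. There are thus at most $n(qn-q)+1\le qn^2$ promotions, and every evaluated word has at most $qn^2$ letters.

Upon a uniform platform, a service is one sweep through the sorted values $a_i$ and $x_i$, and takes $O(n)$ arithmetic operations. The total is $O(q^2n^5)$. To bound the size of the numbers, scale the input so that the speeds, release times, deadlines and amounts $c_j/q$ are integers. A service multiplies the common denominator of the state by at most one speed, and each evaluation restarts from $x^\emptyset$. All numbers therefore have polynomial length.
\end{proof}

\subsection{Accuracy of the factor $1+1/q$}

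The standard example with $m+1$ equal jobs (see~\cite{BS}) shows that the factor cannot be lowered.

\begin{Lemma}
\label{lem:tight}
For all $m,q\ge1$ there is a set of jobs, released together and feasible upon $m$ identical processors, for which every $q$-priority assignment needs speed at least $(1+1/q)\,m/(m+1)$.
\end{Lemma}

\begin{proof}
Take $m+1$ jobs $(0,m,m+1)$. At unit speed they are feasible: let job $j$ rest during $[j-1,j)$ and run at all other times. At speed $\sigma$, each segment takes time $\delta=m/(q\sigma)$. By induction, segments start and complete only at multiples of $\delta$. There are $q(m+1)>qm$ segments, so the last one completes at time $(q+1)\delta$ or later. Meeting the deadline requires $(q+1)\delta\le m+1$.
\end{proof}

\section{Dedicated priorities for mode transitions}
\label{sec:protocol}

From now on all platforms are uniform. In this section, time $0$ is the instant of the MCR.

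\subsection{Minimizing the makespan under job deadlines}

At the MCR, the deadline and the remaining WCET of every rem-job are known, and the old mode releases nothing more. Theorem~\ref{thm:main} therefore applies with $a_j=0$ for all $j$. The exact problem of~\cite{NMAG} is strongly NP-hard, since upon identical processors it contains non-preemptive makespan minimization. We solve it with speed augmentation.

\begin{Corollary}
\label{cor:dedicated}
Let $J$ be a set of rem-jobs that is feasible upon $\frac q{q+1}\,\pi$.
\begin{enumerate}
\item For every preemptive schedule of $J$ upon $\frac q{q+1}\,\pi$, there is a $q$-priority assignment upon $\pi$ under which no job completes later.
\item Let $M$ be the least makespan of a preemptive schedule that meets all deadlines upon $\frac q{q+1}\,\pi$. In time polynomial in $q$ and the input size, one can compute a $q$-priority assignment that meets all deadlines upon $\pi$ with makespan at most $M$.
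\end{enumerate}
In neither statement can $\frac q{q+1}$ be replaced with a larger constant independent of $m$.
\end{Corollary}

\begin{proof}
For the first statement, apply Theorem~\ref{thm:main} with the completion times of the given schedule as deadlines.

For the second, apply it with the deadlines $\min\{d_j,M\}$. The value $M$ is found by linear programming in the usual way. Try each of the at most $n$ ranges between consecutive values among $0$ and the deadlines in which $M$ may lie. This fixes a partition of $[0,M]$ into intervals whose lengths are affine in $M$. Use one variable for the time that each job spends upon each processor in each interval before its deadline, and require that each job receives its work. Such times can be realized by a preemptive schedule if and only if, in each interval, no job and no processor is used for longer than the length of the interval~\cite{LL}.

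The last assertion follows from Lemma~\ref{lem:tight}.
\end{proof}

The first statement covers every objective that is non-decreasing in the completion times. In particular, one assignment matches a reference schedule in all the instants at which the number of rem-jobs drops. These are the idle-instants used by the asynchronous protocol of~\cite{NMAG}.

\subsection{Description of the protocol SM-DP}

Corollary~\ref{cor:dedicated} runs the algorithm at the MCR. We now give a synchronous protocol with dedicated priorities, SM-DP, which runs it only at design-time. It uses one priority per rem-job and works with an arbitrarily small speed margin. We make two assumptions on each mode $M^i$.

\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item \textbf{Assumption 1.} ${\cal S}^i$ is an FJP scheduler whose priorities depend only on the task parameters and on the releases so far. EDF and all Fixed-Task-Priority schedulers are of this kind.
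\item \textbf{Assumption 2.} ${\cal S}^i$ schedules $\tau^i$ upon $\alpha_i\pi$, for some $0<\alpha_i<1$.
\end{itemize}

The \emph{critical rem-job set} of~\cite{NMAG} has one job of full WCET for each task of $\tau^i$. Its optimal preemptive makespan upon $\pi$, with deadlines ignored, is~\cite{GS}
\[
\ms_i=\max_{1\le k\le|\tau^i|}\ \frac{\text{sum of the $k$ largest WCETs in $\tau^i$}}{S(k)} .
\]
All tasks may release a job at the very instant of the MCR. So no synchronous protocol has a worst-case latency below $\ms_i$.

\emph{At design-time}, give the critical rem-job set the common deadline $2\ms_i$. It is then feasible upon $\frac12\pi$. Theorem~\ref{thm:main} with $q=1$ yields an order ${\cal Q}^i$ of the tasks under which this set has makespan at most $2\ms_i$ upon $\pi$. Put
\[
L_i=\frac{2\ms_i}{1-\alpha_i}.
\]

\emph{At run-time}, call a rem-job \emph{urgent} if its deadline is at most $L_i$. The urgent jobs keep their relative priorities and are placed above all other rem-jobs. The other rem-jobs are ordered by ${\cal Q}^i$. The new mode is enabled when all rem-jobs are complete.

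\subsection{Design of a validity test}

\begin{Theorem}
\label{thm:protocol}
Under Assumptions 1 and 2, in every transition out of $M^i$, SM-DP meets the deadlines of all rem-jobs and has latency at most $L_i$. This is at most $2/(1-\alpha_i)$ times the worst-case latency of any synchronous protocol.
\end{Theorem}

\begin{proof}
The protocol is synchronous, so $M^i$ started with no active job. Compare the actual run with a \emph{slow run}, in which the same jobs execute for their WCET under ${\cal S}^i$ upon $\alpha_i\pi$. The slow run meets all deadlines. Its completion times are those of a run upon $\pi$ with all WCETs divided by $\alpha_i$.

Until the MCR both runs use the same priorities. By Lemma~\ref{lem:predict}, every job active in the actual run is then also active in the slow run. Hence an active job has no more jobs above it in the actual run than in the slow run, and progresses at least as fast. At time $0$, every rem-job thus has at most as much remaining work as in the slow run. Moreover, each task has at most one rem-job.

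No job is released after time $0$. Executing the rest of the slow run upon $\pi$ would therefore multiply all its completion times by $\alpha_i$. By Lemma~\ref{lem:predict}, using the actual remaining work and removing the non-urgent jobs delays no urgent job. So under SM-DP each urgent job $j$ completes by $\alpha_id_j\le\alpha_iL_i$.

From time $\alpha_iL_i$ on, only non-urgent jobs remain. They are ordered by ${\cal Q}^i$, and each needs at most the WCET of its task. By Lemma~\ref{lem:predict} they complete by $\alpha_iL_i+2\ms_i=L_i$, which is before their deadlines.
\end{proof}

\begin{ValidityTest}[SM-DP, uniform and FJP]
Under Assumptions 1 and 2, SM-DP is valid if $2\ms_i\le(1-\alpha_i)\,{\cal D}^i$ for every mode $M^i$.
\end{ValidityTest}

\subsection{Comparison with SM-MSO}

The protocol SM-MSO of~\cite{NMAG} keeps the old priorities. We show that it has no guarantee like that of Theorem~\ref{thm:protocol}. The construction uses geometric classes of processors, as do the lower bounds for non-preemptive list scheduling~\cite{AAFPW}.

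\begin{Lemma}
\label{lem:log}
For every integer $r\ge1$ and every $\alpha\in(0,1)$ there is a platform $\pi$ with $m<9^{r+1}$ processors and a mode with $\ms=1$, schedulable by EDF upon $\alpha\pi$, for which the latency of SM-MSO can reach $r/4$.
\end{Lemma}

\begin{proof}
For $k=1,\dots,r$, take $9^k$ processors of speed $3^{-k}$ and a class $k$ of $9^k$ tasks of WCET $3^{-k}$. Then $\ms=1$. Let the deadlines equal the periods, increase with the WCET, and exceed the sum of all WCETs divided by $\alpha s_1$. Upon $\alpha\pi$ every busy interval is then shorter than every period, so all deadlines are met.

Let all tasks release a job at the MCR. EDF gives class $r$ the highest priority and class $1$ the lowest. Put $t_k=(r-k+1)/4$. We show by downward induction that at least half of class $k$ is still active at time $t_k$.

Assume this for all classes $g>k$. During $[t_{g+1},t_g)$, at least $9^g/2$ jobs of class $g$ are active. This exceeds the number of processors faster than $3^{-g}$, so a job of class $k$ runs at speed at most $3^{-g}$. By time $t_{k+1}$, class $k$ has thus received at most
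\[
9^k\cdot\frac14\sum_{g>k}3^{-g}\le\frac{3^k}{8}
\]
units of work. During $[t_{k+1},t_k)$ it receives at most $S(9^k)/4\le\frac14\sum_{g\le k}3^g\le\frac38\,3^k$. The sum is at most half of its total work $3^k$, which completes the induction. The case $k=1$ gives the lemma.
\end{proof}

Some margin is needed for a constant factor. Give the jobs of this proof new deadlines equal to their completion times in the above schedule. They remain schedulable upon $\pi$, and $\capa(x^J)=c(J)$. Requiring a smaller makespan strictly decreases $\capa(x^J)$. By Lemma~\ref{lem:nec}, every schedule that meets these deadlines then has makespan at least $r/4$.

\section{Uniform platforms and online schedulers}
\label{sec:online}

Outside a transition, the future releases of sporadic tasks are unknown. This section determines how much that costs.

\begin{Definition}[Online $q$-priority scheduler]
Such a scheduler is deterministic and knows the platform and the task set. It cuts every job into $q$ equal segments. When a segment becomes ready, the scheduler inserts it anywhere in the current priority order, using only the past. The relative order of two ready segments never changes, and rates follow Rule~\eqref{eq:rule}.
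\end{Definition}

Here the successive priorities of a job need not decrease. For $q=1$ these are the FJP schedulers of~\cite{NMAG}, which include EDF and all Fixed-Task-Priority schedulers.

\subsection{A lower bound for every online scheduler}

The platform below has one fast processor, as in Jaffe's example~\cite{Jaffe}. A long job needs this processor, and a stream of short jobs competes for it. If the short jobs are always placed above the long job, it starves. As soon as one is placed below, the adversary releases jobs that must go above the long job, and these push the short job off the platform.

\begin{Theorem}
\label{thm:lower}
Let $1\le\sigma<\sqrt{(m-1)/q}$. There is a uniform platform $\pi$ with $m$ processors and a set of $2m-1$ constrained-deadline sporadic tasks, schedulable upon $\pi$ by partitioned EDF, for which every online $q$-priority scheduler can be made to miss a deadline upon $\sigma\pi$.
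\end{Theorem}

\begin{proof}
Let $K=\sqrt{q(m-1)}$ and $\pi=[K,1,\dots,1]$. Then $q\sigma<K$ and $\sigma K<m-1$. There are $m-1$ \emph{short} tasks $\langle1,1,1\rangle$, and $m$ \emph{long} tasks with
\[
C_i=K(Z^i-Z^{i-1}),\qquad D_i=Z^i,\qquad T_i=Z^m\qquad(1\le i\le m).
\]
Put $Q=\sigma K(Z^{m-1}+1)$. Since $K>q\sigma$, we can choose the integer $Z$ so large that, for all $i$,
\[
\text{(a) } C_i/q>\sigma D_i,\qquad
\text{(b) } C_i/q>\sigma K,\qquad
\text{(c) } C_m>\sigma D_m+q(\sigma K+Q).
\]

\emph{The tasks are schedulable upon $\pi$.} Give each short task a slow processor, and run the long tasks by EDF upon the fast one. We have $C_1+\dots+C_i\le KD_i$ for all $i$. In an interval of length $pZ^m+u$, with $p$ an integer and $0\le u<Z^m$, the demand of the long tasks is at most
\[
p\sum_{i}C_i+\sum_{i:\,D_i\le u}C_i\ \le\ K(pZ^m+u).
\]
Uniprocessor EDF meets all deadlines when demand never exceeds capacity~\cite{BMR}.

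\emph{The release pattern.} Suppose that some online scheduler never misses a deadline upon $\sigma\pi$. All jobs below execute for their WCET. Release a job $y$ of long task $m$ at time $0$. Until time $D_m$, release one short job at every multiple of $1/(m-1)$, using the short tasks in turn. A short job needs time at least $1/(\sigma K)>1/(m-1)$. Hence some short job is active at every instant of $[0,D_m)$.

Call an instant \emph{exposed} if a segment of a short job becomes ready at that instant, is placed below the current segment of $y$, and the latter has at least $Q$ units of work left.

\emph{Case 1: some instant $t$ is exposed.} Let $z$ be the short segment concerned. The deadline of its job is at most $t+1$. At time $t'=t+1/(2q\sigma)$, release one job of each of the long tasks $1,\dots,m-1$. This does not affect the decisions taken up to time $t$.

The current segment of $y$ lasts at least until $t+Q/(\sigma K)=t+Z^{m-1}+1$, which is after the deadlines of $z$ and of all the new jobs. If the first segment of a new job were placed below it, that segment would run at speed at most $\sigma$, and by (a) its job would miss its deadline. So all $m-1$ first segments are placed above $y$, and hence above $z$. By (b) they are all still active at time $t+1$.

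Thus $m$ jobs are above $z$ throughout $[t',t+1]$, and $z$ does not run in this interval. Before $t'$ it receives at most $\sigma(t'-t)<1/q$ units of work. Its job misses its deadline.

\emph{Case 2: no instant is exposed.} Consider a segment of $y$ that becomes ready at time $u$. All short segments that became ready by time $u$ are complete by time $u+1$. Every short segment that becomes ready later, while this segment of $y$ has at least $Q$ units left, is placed above it. So, apart from its first unit of time and its last $Q$ units of work, this segment of $y$ runs at speed at most $\sigma$ before $D_m$.

Summing over the $q$ segments, $y$ receives at most $\sigma D_m+q(\sigma K+Q)$ units of work by time $D_m$. By (c) it misses its deadline. Both cases contradict the assumption.
\end{proof}

By Theorem~\ref{thm:main}, every finite job sequence of this same task set has a correct $q$-priority assignment at speed $1+1/q$. The need for any higher speed is therefore due to the unknown releases.

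\subsection{A matching upper bound for EDF}

We use the work comparison of~\cite{PSTW,FGB}, with a multiplier $\mu$ chosen differently.

\begin{Lemma}
\label{lem:mu}
Let $m\ge5$ and $\sigma=\sqrt{m-1}$. For every uniform platform with $m$ processors there is a number $\mu\ge0$ such that
\begin{equation}
\label{eq:mu}
\sigma\bigl(S(k)+\mu s_k\bigr)\ \ge\ S(m)+\mu s_1\qquad\text{for all integers }k\ge1 .
\end{equation}
\end{Lemma}

\begin{proof}
Scale the speeds so that $s_1=1$, and put $a=S(m)-1$. Then $0\le a\le\sigma^2$ and $\sigma\ge2$. For $k\ge2$ we have
\begin{equation}
\label{eq:tail}
S(m)\le S(k-1)+\sigma^2s_k .
\end{equation}

\emph{Case 1: $a\le\sigma^2-\sigma$.} Take $\mu=\sigma-1$. For $k=1$, Inequality~\eqref{eq:mu} reads $\sigma^2\ge a+\sigma$, which holds. For $k\ge2$ we use $S(k-1)\ge1$ and~\eqref{eq:tail}. The left-hand side of~\eqref{eq:mu} is
\[
\sigma S(k-1)+\sigma^2s_k\ \ge\ (\sigma-1)+S(k-1)+\sigma^2s_k\ \ge\ \mu+S(m).
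\]

\emph{Case 2: $a>\sigma^2-\sigma$.} Take $\nu=a/(\sigma-1)$ and $\mu=\nu-1>0$. The right-hand side of~\eqref{eq:mu} is $a+\nu=\sigma\nu$. So we must show that $S(k-1)\ge\nu(1-s_k)$. For $k=1$ both sides vanish. For $k\ge2$ put $b=S(k-1)-1\ge0$. By~\eqref{eq:tail} we have $s_k\ge(a-b)/\sigma^2$, and hence
\[
\nu(1-s_k)\ \le\ \frac{a(\sigma^2-a)}{\sigma^2(\sigma-1)}+\frac{a}{\sigma^2(\sigma-1)}\,b .
\]
The function $a(\sigma^2-a)$ decreases for $a\ge\sigma^2/2$, and $a>\sigma^2-\sigma\ge\sigma^2/2$. The first term is therefore at most $1$. The coefficient of $b$ is at most $1$ as well. So the sum is at most $1+b=S(k-1)$.
\end{proof}

\begin{Theorem}
\label{thm:edf}
Let $m\ge5$. Every finite set of jobs that is feasible upon a uniform platform $\pi$ with $m$ processors meets all deadlines under EDF upon $\sqrt{m-1}\,\pi$.
\end{Theorem}

\begin{proof}
Take $\sigma$ and $\mu$ from Lemma~\ref{lem:mu}. Fix a job with deadline $d$ and discard all jobs of lower priority, which do not affect it. Let $E$ be the EDF schedule of the remaining jobs upon $\sigma\pi$, and let $O$ be a feasible schedule of them upon $\pi$. Since $O$ completes all of them by time $d$, it suffices to show that $E$ has always done at least as much total work as $O$.

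Suppose not. Call a pair $(j,t)$ \emph{bad} if, by time $t$, $E$ has done less work than $O$ both in total and on job $j$. Whenever $E$ is behind in total at a time $t$, there is a bad pair $(j,t)$, and it has $a_j<t$. Choose a bad pair with the smallest $a_j$. By this choice, $E$ is not behind in total at time $a_j$. During $[a_j,t)$, $E$ therefore does less work than $O$, both in total and on $j$.

Job $j$ is active in $E$ throughout $[a_j,t)$. When $k$ jobs are active, $E$ works at total rate $\sigma S(k)$ and serves $j$ at rate at least $\sigma s_k$. The corresponding rates of $O$ are at most $S(m)$ and $s_1$. By~\eqref{eq:mu}, the total work in $[a_j,t)$ plus $\mu$ times the work on $j$ is at least as large for $E$ as for $O$. This is a contradiction.
\end{proof}

A sporadic task set releases finitely many jobs before any given deadline, so Theorem~\ref{thm:edf} applies to it. Together with Theorem~\ref{thm:lower}, this gives the following result.

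\begin{Corollary}
For constrained-deadline sporadic tasks upon uniform platforms with $m\ge5$ processors, the smallest speedup factor of a deterministic, online, strongly work-conserving FJP scheduler is exactly $\sqrt{m-1}$. It is attained by EDF.
\end{Corollary}

\section{Conclusion and open problems}
\label{sec:conclusion}

When the releases are known, as they are at a mode change, fixed job priorities lose at most a factor $2$ in speed upon any uniform platform, and $q$ priorities per job reduce this factor to $1+1/q$. When the releases are unknown, the factor for fixed job priorities is $\sqrt{m-1}$ for $m\ge5$. Table~\ref{tab:summary} collects the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Releases & Priorities per job & Lower bound & Upper bound\\
\hline
known & $1$ & $2m/(m+1)$ & $2$\\
\hline
known & $q$ & $(1+1/q)\,m/(m+1)$ & $1+1/q$\\
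\hline
sporadic, $m\ge5$ & $1$ & $\sqrt{m-1}$ & $\sqrt{m-1}$\\
\hline
sporadic, $m\ge5$ & $q$ & $\sqrt{(m-1)/q}$ & $\sqrt{m-1}$\\
\hline
\end{tabular}
\caption{Speedup factors upon $m$ uniform processors, with $q$ equal segments per job. The last two rows concern deterministic online schedulers.}
\label{tab:summary}
\end{table}

Three problems remain. First, for a fixed $m$ and known releases, the two bounds differ by a factor $1+1/m$. Second, Theorem~\ref{thm:lower} uses deadlines much shorter than the periods, so it says nothing about implicit-deadline tasks. Third, we do not know the best dependence on the margin $1-\alpha$ in Theorem~\ref{thm:protocol}.

\end{document}
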